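\documentclass[ss,preprint]{imsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\T}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}

\begin{document}

\begin{frontmatter}
\title{Existence of product-limit estimators under truncation by several variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\runtitle{Existence of product-limit estimators}

\begin{abstract}
Independent variables are observed only when they fall in a known
region. The regions for which the nonparametric maximum likelihood
estimator is a rational function of the counts are characterized, in
any dimension, among all convex regions, all monotone regions and all
regions defined by monotone constraints on pairs of variables. A
rational estimator is always a product-limit estimator. Under order
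constraints it exists exactly when the Hasse diagram is a forest. For
every other order, and for interval sampling, the estimator cannot even
be expressed by radicals. For forests it is consistent without a lower
bound on the selection probability, and it is efficient whenever the
information bound is finite.
\end{abstract}

\begin{keyword}[class=AMS]
\kwd[Primary ]{62N02} \kwd{62G20} \kwd{62R01}
\end{keyword}

\begin{keyword}
\kwd{Efficiency} \kwd{Nonparametric regression}
\kwd{Product-limit estimator} \kwd{Quasi-independence} \kwd{Truncation}
\end{keyword}
\tableofcontents
\end{frontmatter}

\section{Introduction}\label{intro}
Let $Z=(Z_1,\ldots,Z_d)$ be a vector of independent real variables with
unknown distributions $F_1,\ldots,F_d$, and let $S$ be a known subset of
$\R^d$. The vector is recorded if it falls in $S$ and leaves no trace
otherwise. Its coordinates may be lifetimes, dates of entry and exit, or
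successive delays. With $\alpha=\Pr(Z\in S)>0$, a sample
$(Z_{1i},\ldots,Z_{di})_{i\leq n}$ from the conditional distribution $P$
has the likelihood
$$L_n=\alpha^{-n}\prod_{i=1}^n\prod_{v=1}^d F_v(\{Z_{vi}\}).$$

For two variables observed when $T\leq Y$, the maximum is explicit
\cite{LB,W}. In the absence of ties, the distribution function of $T$ is
estimated by
\begin{equation}\label{LB}
\widehat G(y)=\prod_{j:\,T_j>y}\Big\{1-\frac{1}{N(T_j)}\Big\},\qquad
N(t)=\sum_{i=1}^n 1_{\{T_i\leq t\leq Y_i\}},
\end{equation}
and $Y_i$ receives a mass proportional to $1/\widehat G(Y_i)$. The limit
theory rests on this product form \cite{W,SW}. Pons \cite{P} obtained
product formulas for three independent variables observed when
$T\leq Y\leq C$, and sequences of truncation times are studied in
\cite{BQH}. When $C=T+\tau$, the estimator is computed by iterations
\cite{EP} and its theory is more delicate \cite{UK}. This raises the
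question of which regions have a product-limit estimator.

For discrete variables, $P$ is a quasi-independence model for an
incomplete table, and the search for explicit estimators is classical
\cite{BFH}. Coons and Sullivant \cite{CS} settled the case $d=2$: the
estimator is rational exactly when the bipartite graph of the table is
doubly chordal. For $d\geq3$, sufficient conditions and a necessary
condition are given in \cite{CLR,CHP}. Related characterizations concern
graphical models \cite{GMS} and the general form of a rational estimator
\cite{DMS}.

Sections \ref{pairs} and \ref{convex} answer the question in every
dimension for convex regions, for monotone regions and for monotone
constraints on pairs. There are only two obstructions, a constraint
which involves three variables at once and a certain cycle of
incompatible events. In their absence a product-limit formula is
constructed. Section \ref{order} shows that an order constraint has a
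product-limit estimator if its diagram is a forest, and no formula by
radicals otherwise. Section \ref{regression} gives the large sample
theory for forests, with a covariate. The negative results concern
formulas valid for all counts on a given grid. No classification is
claimed for arbitrary sets $S$.

\section{Estimation on a finite grid}\label{grid}
Conditioning each $F_v$ on the set $\Gamma_v$ of its observed values can
only increase $L_n$. The estimator of $P$ is therefore carried by
$S\cap(\Gamma_1\times\cdots\times\Gamma_d)$. The nonempty sets of this
form, for arbitrary finite $\Gamma_v$, are the \emph{tables of $S$}. More
generally a table is any nonempty finite set $\T\subset\R^d$, and its
points are called cells.

A function on $\T$ is \emph{additive} if it can be written
$\sum_v a_v(z_v)$. The model of $\T$ is the set of positive probability
vectors with an additive logarithm. Two tables are identified if a
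bijection between their cells preserves the additive functions. For a
vector $q$ of observed frequencies, let $\widehat p(q)$ maximize
$\sum_z q_z\log p_z$ over the closure of the model. By the theory of
log-linear models \cite{S}, $\widehat p(q)$ is the only element of this
closure with the same one-dimensional margins as $q$. It is a continuous
algebraic function of $q$, analytic on the vectors with a given support.
A formula for the estimators of the $F_v$ provides one for $\widehat p$.
Conversely, two cells which differ only in the coordinate $v$ give the
ratio of two masses of $\widehat F_v$.

The table is \emph{rational} if $\widehat p$ is a rational function of
the counts. It is \emph{solvable} if $\widehat p$ is expressible by
radicals, that is, if its coordinates lie in a solvable Galois extension
of the field of complex rational functions of the counts. It has the
\emph{product-limit form} if there are pairs $(A_k,B_k)$ of disjoint sets
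of cells such that the model consists exactly of the vectors
\begin{equation}\label{PL}
p_z=\prod_{k=1}^r\lambda_k^{1_{A_k}(z)}(1-\lambda_k)^{1_{B_k}(z)},
\qquad \lambda\in(0,1)^r .
\end{equation}
The likelihood is then a product of binomial likelihoods, with events
$A_k$ and risk sets $A_k\cup B_k$. It is maximized at
$\widehat\lambda_k=q(A_k)/q(A_k\cup B_k)$, any value being allowed for
$0/0$. Such a table is rational.

A \emph{face} of $\T$ is the zero set $\T'\neq\emptyset$ of a nonnegative
additive function $a$. Removing values from the grid gives a face.
Multiplying by $e^{-sa}$ and letting $s\to\infty$ shows that the model of
$\T'$ lies in the closure of the model of $\T$. Hence, for $q$ carried by
$\T'$, the two tables have the same estimator. The use of faces as
obstructions is taken from \cite{CS}.

\begin{proposition}\label{face}
If $\T$ is rational, then $\widehat p$ is rational on every segment of
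frequency vectors and every face of $\T$ is rational. If $\T$ is
solvable, every face of $\T$ is solvable.
\end{proposition}
\begin{proof}
Let $\widehat p_z=A/B$ with polynomials $A$ and $B$. By continuity,
$B\widehat p_z=A$ on the whole simplex. Let $\Sigma$ be a segment or a
face of the simplex, and fix $q_0$ with $B(q_0)\neq0$. Expand $A$ and $B$
at $(1-s)q+sq_0$ in powers of $s$, and let $B_j(q)$ be the first
coefficient of $B$ which is not identically zero on $\Sigma$. Dividing by
$s^j$ and letting $s\to0$ gives $B_j\widehat p_z=A_j$ on $\Sigma$.

For the last assertion, set the counts outside the face to zero one at a
time. Let $s$ be such a count and $q'$ the remaining ones. For generic
$q'$, the estimator has a Puiseux expansion in $s$ whose constant term is
its value at $s=0$. This value is thus a residue for an extension of the
$s$-adic valuation of $\C(q',s)$. In a Galois extension, the residue
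field is Galois over $\C(q')$ and its group is a quotient of the
decomposition group. Solvability is therefore preserved.
\end{proof}

Let $\mathcal Q$ be the cube $\{0,1\}^3$ without $(1,1,1)$. Let
$\mathcal I_k$ be the set of vectors of $\{0,1\}^k$ without two
cyclically consecutive ones.

\begin{proposition}\label{irrational}
The tables $\mathcal Q$ and $\mathcal I_k$, $k\geq4$, are not rational.
\end{proposition}
\begin{proof}
Put $k=3$ for $\mathcal Q$. Each table is invariant under cyclic shifts
and contains $0$ and the unit vectors $e_j$. Let
$Q(\theta)=\sum_z\theta^{|z|}$, where $|z|$ is the number of ones, and
let $q_t$ give mass $1-t$ to $0$ and $t/k$ to each $e_j$. For small
$\theta>0$ and $t=\theta Q'(\theta)/Q(\theta)$, the vector
$\theta^{|z|}/Q(\theta)$ has the margins of $q_t$, so it equals
$\widehat p(q_t)$. If the table is rational, then
$\theta=\widehat p_{e_1}/\widehat p_0$ is a rational function of $t$.
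Hence $\theta Q'/Q$ has degree one and $Q$ has a single distinct root.

This means that $Q=(1+k\theta/r)^r$, where $r$ is the degree of $Q$, and
the coefficient of $\theta^2$ is $k^2(r-1)/(2r)$. For $\mathcal Q$ this
reads $3=9/4$. For $\mathcal I_k$ the coefficient is $k(k-3)/2$, which
forces $k=3r$ with $r=\lfloor k/2\rfloor$. This is impossible for
$k\geq4$.
\end{proof}

\section{Truncation by constraints on pairs of variables}\label{pairs}
A set is \emph{median-closed} if it contains the coordinatewise median of
any three of its points. The median is monotone and commutes with
monotone maps. Hence every region defined by constraints
$\phi(z_u)\leq\chi(z_v)$, where each function is increasing or
decreasing, is median-closed, and so are its tables.

Let $\T$ be a median-closed table. A \emph{half-space} is a nonempty
proper subset of $\T$ of the form $\{z_v\leq t\}$ or $\{z_v>t\}$, and a
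\emph{cut} is a pair $\{U,U^c\}$ of complementary half-spaces. The
additive functions are spanned by the constants and the indicators of the
half-spaces. A half-space which contains two of three cells contains
their median. This gives the classical Helly property \cite{BC}:
\begin{equation}\label{helly}
\mbox{half-spaces which meet pairwise have a common cell.}
\end{equation}
Indeed, by induction there are cells in all of them except possibly the
first, the second and the third respectively, and the median of these
cells lies in all of them.

A \emph{hole} is a cyclic sequence of half-spaces $U_1,\ldots,U_k$,
$k\geq4$, in which two members are disjoint if and only if they are
consecutive. For $k=4$ it is further required that there be no
\emph{center}, that is, no half-space containing $U_1\cup U_3$ and
disjoint from $U_2\cup U_4$. In a hole,
\begin{equation}\label{nonest}
U_i\not\subset U_j\quad\mbox{and}\quad U_i^c\not\subset U_j
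\qquad(i\neq j).
\end{equation}
For if $U_i\subset U_j$, both neighbors of $j$ are neighbors of $i$, so
$k=4$ and $U_j$ or its complement is a center. If $U_i^c\subset U_j$, then
$U_j$ contains $U_{i-1}$ and $U_{i+1}$, which is excluded by the first
case.

\begin{proposition}\label{hole}
A median-closed table with a hole is not rational.
\end{proposition}
\begin{proof}
Among the tables obtained by successive passages to faces, take one with
the fewest cells which is median-closed and has a hole $U_1,\ldots,U_k$.
Call it $\T$. By propositions \ref{face} and \ref{irrational}, it is
enough to identify $\T$ with $\mathcal I_k$.

Consider a cut. Members on opposite sides of it are consecutive. If each
side contained two members, then $k=4$ and one side would be a center. So
one side $V$ contains at most one member. Suppose that $V$ is not itself
a member, and let $\T'$ be the union of $V^c$ and of the member $U_i$
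contained in $V$, if there is one. It is the zero set of $1_V$ or of
$1_V-1_{U_i}$, hence a smaller face. It is median-closed, since two of
any three of its cells lie together in $V^c$ or in $U_i$.

Every member either meets $V^c$ or is contained in $\T'$. By
(\ref{helly}), two members which meet also meet in $\T'$. Suppose that
$k=4$ and that the trace on $\T'$ of a half-space $W$ is a center for the
traces of the members. As $V^c$ meets at least three members, it meets
both $W$ and $W^c$. If $U_1$ meets $V^c$, then
$U_1\cap V^c\cap W^c=\emptyset$ and (\ref{helly}) give $U_1\subset W$.
Otherwise $U_1\subset\T'$, and again $U_1\subset W$. The same argument for
the other members shows that $W$ is a center in $\T$, which is excluded.
So $\T'$ has a hole, against the choice of $\T$.

Hence the only cuts are the $\{U_i,U_i^c\}$. By (\ref{helly}) and
(\ref{nonest}), the map $z\mapsto(1_{U_i}(z))_{i\leq k}$ is a bijection
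onto $\mathcal I_k$, and it preserves the additive functions.
\end{proof}

A cut $\{U,U^c\}$ is \emph{removable} if the maximal half-spaces strictly
contained in $U$ are pairwise disjoint, and the same holds for $U^c$.

\begin{proposition}\label{removable}
A median-closed table with at least two cells and no hole has a removable
cut.
\end{proposition}

For the table of the stable sets of a graph, this is Dirac's theorem on
chordal graphs \cite{D}. For the table of the ideals of a partial order,
it corresponds to the theorem of Kelly and Rival on lattices without
crowns \cite{KR}.

\begin{proof}
The following fact is due to \cite{OCF}. Every nonempty finite graph has
a vertex $x$ such that any two nonadjacent neighbors of $x$ are joined by
a path whose inner vertices avoid $x$ and its neighbors. In a complete
graph any vertex will do. Otherwise, let $D$ be a maximal nonempty
connected set of vertices such that the set $E$ of the vertices outside
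$D$ with no neighbor in $D$ is nonempty. By maximality, every vertex
outside $D\cup E$ is adjacent to all of $E$. Choose $x$ by induction in
the subgraph $E$. Two nonadjacent neighbors of $x$ are either both in
$E$, where the induction applies, or both outside $D\cup E$, and they are
then joined through $D$.

Two cuts are said to cross if the four intersections of their sides are
nonempty. Two distinct cuts which do not cross have exactly one pair of
disjoint sides. Apply the fact to the graph in which two cuts are
adjacent when they do not cross, and let $\{U,U^c\}$ be the resulting
vertex. Suppose that $V$ and $W$ are distinct maximal half-spaces
strictly contained in $U^c$, and that they meet. Neither contains the
other and both miss $U$, so their cuts cross. A shortest path as above
closes a chordless cycle $x_1,\ldots,x_k$, $k\geq4$, in which the cuts of
$V,U,W$ are consecutive.

One side of $x_i$ is disjoint from a side of $x_{i-1}$, and one side of
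$x_i$ is disjoint from a side of $x_{i+1}$. These two sides of $x_i$
coincide, since otherwise $x_{i-1}$ and $x_{i+1}$ would have disjoint
sides and would not cross. Call this side $U_i$. Consecutive $U_i$ are
disjoint, the others meet, and $V,U,W$ are three consecutive members. As
there is no hole, $k=4$ and some half-space contains $V\cup W$ and misses
both $U$ and the fourth member. The cut of the fourth member crosses that
of $U$, so this half-space is strictly contained in $U^c$. This
contradicts the maximality of $V$ and $W$. The same argument applies to
the other side of the cut.
\end{proof}

\begin{theorem}\label{finite}
For a median-closed table, the following are equivalent: (a) it is
rational; (b) it has no hole; (c) it has the product-limit form.
\end{theorem}
\begin{proof}
It remains to prove that (b) implies (c), by induction on the number of
cuts. A table with a single cell satisfies (\ref{PL}) with $r=0$. In
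general, code the cells by one binary coordinate for each cut. This
preserves medians, half-spaces and additive functions. Let $\{U,U^c\}$ be
removable, let $V_i$ be the maximal half-spaces strictly inside $U$, and
let $W_j$ be those strictly inside $U^c$. Delete the coordinate $1_U$.
The resulting table $\T'$ is median-closed, and its half-spaces are the
other half-spaces of $\T$, with the same inclusions and intersections.

The table $\T'$ has no hole. Such a hole would have length four, with $U$
or $U^c$ as its only center in $\T$. If $U$ contains the intersecting
members $U_1$ and $U_3$, they lie in the same $V_i$, because the $V_i$
are disjoint. This $V_i$ is a center in $\T'$. The case of $U^c$ is the
same.

Put $\chi_1=\sum_i1_{V_i}$, $\chi_0=\sum_j1_{W_j}$ and
$\chi=1-\chi_0-\chi_1$. These are additive functions on $\T'$ with values
in $\{0,1\}$. By (\ref{helly}), a cell $y$ of $\T'$ extends to a cell of
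$U$ if and only if $\chi_0(y)=0$, and to a cell of $U^c$ if and only if
$\chi_1(y)=0$. An element of the model of $\T$ is written
$p_z=g(y)\theta^{1_U(z)}$, with $\log g$ additive on $\T'$. Its image on
$\T'$ is
$$p'_y=g(y)\,\theta^{\chi_1(y)}(1+\theta)^{\chi(y)},$$
which belongs to the model of $\T'$, and
$$p_z=p'_y\,\lambda^{1_A(z)}(1-\lambda)^{1_B(z)},\qquad
\lambda=\frac{\theta}{1+\theta},\quad
A=U\setminus\bigcup_iV_i,\quad B=U^c\setminus\bigcup_jW_j .$$
Conversely, every pair $(p',\lambda)$ is obtained by solving for $\theta$
and $g$. The induction hypothesis for $p'$ gives (\ref{PL}).
\end{proof}

The proof is an algorithm. Removable cuts are deleted in any order, and
each deletion contributes the hazard
$$\widehat\lambda=\frac{q(U)-\sum_iq(V_i)}{1-\sum_iq(V_i)-\sum_jq(W_j)},$$
which depends only on the marginal empirical distribution functions. If
the procedure stops before all the cuts are deleted, no rational formula
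exists.

\section{Truncation by a convex or monotone region}\label{convex}
Constraints may now involve any number of variables.

\begin{condition}\label{region}
One of the following holds.\\
C1. $S$ is convex with a nonempty interior, and it is open or closed.\\
C2. After a change of sign of some coordinates, $z\in S$ and $z'\leq z$
imply $z'\in S$.\\
C3. $S$ is median-closed.
\end{condition}

\begin{proposition}\label{median}
Under condition \ref{region}, either $S$ is median-closed or
$\mathcal Q$ is one of its tables.
\end{proposition}
\begin{proof}
Assume C1. A closed convex set with a nonempty interior is the
intersection of its supporting half-spaces at the boundary points where
the supporting hyperplane is unique \cite[Theorem 18.8]{R}. Suppose that
the outer normal $\nu$ at such a point $b$ has three nonzero coordinates,
say $\nu_1,\nu_2,\nu_3$. Consider the grid
$$z=b+\varepsilon\sum_{j=1}^3\frac{s_j-5/6}{\nu_j}\,e_j,\qquad
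s\in\{0,1\}^3,$$
on which $\nu\cdot(z-b)=\varepsilon(s_1+s_2+s_3-5/2)$. The tangent cone at
$b$ is a half-space. For small $\varepsilon$, the point with $s=(1,1,1)$
is therefore outside the closure of $S$ and the other seven are interior.
This table is $\mathcal Q$. If there is no such normal, the closure of
$S$ is defined by linear constraints on pairs and is median-closed. So is
its interior, because the median commutes with translations.

Assume C2, and suppose that three points of $S$ have a median
$m\notin S$. Let $l$ be their coordinatewise minimum. For a set $J$ of
indices, let $m^J$ agree with $m$ on $J$ and with $l$ elsewhere. If
$|J|\leq2$, one of the three points dominates $m^J$, so $m^J\in S$. A
minimal $J$ with $m^J\notin S$ thus has at least three elements, and
$l_j<m_j$ on $J$. Let three coordinates in $J$ range over $\{l_j,m_j\}$
and fix the others as in $m^J$. This table is $\mathcal Q$.
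\end{proof}

Propositions \ref{irrational} and \ref{median} and theorem \ref{finite}
give the classification.

\begin{theorem}\label{main}
Under condition \ref{region}, the following are equivalent.\\
(a) On every grid, the maximum likelihood estimator is a rational
function of the counts.\\
(b) $S$ is median-closed and none of its tables has a hole.\\
(c) On every grid, the maximum likelihood estimator is a product-limit
estimator of the form (\ref{PL}).
\end{theorem}

For instance, delays observed when $Z_1+\cdots+Z_d\leq\tau$ have no
rational estimator for $d\geq3$. On the other hand, the region where
$z_u+z_v\leq\tau$ for all $u\neq v$ has a product-limit estimator for
every $d$, although its constraints form a complete graph. To check (b),
note that a half-space $\{z_v\leq t\}$ is disjoint only from half-spaces
$\{z_v>s\}$, which are nested. By (\ref{nonest}), a hole would consist of
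half-spaces $\{z_{v_i}\geq t_i\}$, with distinct variables and
$t_i\in\Gamma_{v_i}$. Two of them are disjoint exactly when
$t_i+t_j>\tau$. The two neighbors of the member with the smallest $t_i$
would then be disjoint, which is impossible.

\section{Truncation by order constraints}\label{order}
Let $\prec$ be a partial order on $\{1,\ldots,d\}$ and
$$S=\{z:\ z_u\leq z_v\mbox{ whenever }u\prec v\}.$$
The Hasse diagram is the graph joining $u$ and $v$ when $u\prec v$ with
no element in between. Its edges generate all the constraints.

Suppose first that it is a forest. Choose a root in each tree and let
$w'$ be the parent of a vertex $w$. Let $G_w$ be the distribution of
$Z_w$ conditionally on the constraints among $w$ and its descendants. Put
$\omega_w(y)=G_w((-\infty,y])$ if $w\prec w'$, and
$\omega_w(y)=G_w([y,\infty))$ if $w'\prec w$. Then
\begin{equation}\label{tree}
\begin{split}
P(dz)&=1_S(z)\prod_{r\ {\rm root}}G_r(dz_r)
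\prod_{w\ {\rm not\ a\ root}}\frac{G_w(dz_w)}{\omega_w(z_{w'})},\\
G_w(dy)&\propto F_w(dy)\prod_{u:\,u'=w}\omega_u(y).
\end{split}
\end{equation}
On a grid whose values all occur in the table, every choice of positive
probability vectors $G_w$ gives an element of the model. For $w\prec w'$
and $\lambda_t=G_w(\{t\})/\omega_w(t)$, the factor of $w$ is
$$\prod_t\lambda_t^{1\{z_w=t\}}(1-\lambda_t)^{1\{z_w<t\leq z_{w'}\}},$$
where $t$ runs over $\Gamma_w$ without its minimum. The factors of the
roots and of the vertices with $w'\prec w$ are similar. So (\ref{PL})
holds. The $G_r$ are estimated by empirical distributions, and each
$\omega_w$ by (\ref{LB}) applied to the pairs $(Z_{wi},Z_{w'i})$, with
the signs changed if $w'\prec w$. For the chain $T\leq Y\leq C$, this is
the construction of \cite[section 5]{P}.

The obstruction for the other orders is a table of interval sampling,
$$\T_k=\{(t,y):\ t\in\{0,\ldots,k\},\ y\in\{1,\ldots,k+1\},\
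t\leq y\leq t+k\}.$$
It is the triangle $t\leq y$ without the corner $(0,k+1)$. The table
$\T_2$ is the double square of \cite{CS}.

\begin{proposition}\label{galois}
The table $\T_5$ is not solvable.
\end{proposition}
\begin{proof}
Take positive counts on $\T_k$, with row totals $l_t$ and column totals
$m_y$. Define $b_{k+1}=m_{k+1}$ and, for $1\leq t\leq k$,
$$a_t=\sum_{j\leq t}l_j-\sum_{y<t}m_y,\qquad b_t=a_t-l_t .$$
These $2k+1$ linear forms determine the margins, which span a space of
dimension $2k+1$. They are therefore independent. Write the fitted counts
as $g_tf_y$, and let $s=g_0f_{k+1}$, which is a rational function of the
fitted counts. Put $g_{\leq t}=\sum_{j\leq t}g_j$ and
$f_{\geq t}=\sum_{y\geq t}f_y$. As the fitted and the observed margins
agree,
$$g_{\leq t}\,f_{\geq t}=s+a_t\quad(t\leq k),\qquad
g_{\leq t-1}\,f_{\geq t}=s+b_t\quad(t\leq k+1).$$
Hence $\prod_{t=1}^k(s+a_t)/(s+b_t)=g_{\leq k}/g_0=(s+b_{k+1})/s$, and
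$s$ is a root of
$$\Pi(x)=\prod_{t=1}^{k+1}(x+b_t)-x\prod_{t=1}^k(x+a_t).$$

Let $E$ be generated over $\C(a)$ by the elementary symmetric functions
of $b$. The $k+1$ coefficients of $\Pi$ are algebraically independent
over $\C(a)$ and generate $E$. So $\Pi$ has the Galois group
$\mathfrak S_k$ over $E$, whereas $\C(a,b)$ is Galois over $E$ with the
group $\mathfrak S_{k+1}$. A common quotient of $\mathfrak S_5$ and
$\mathfrak S_6$ has order at most two. For $k=5$, the group of $\Pi$ over
$\C(a,b)$ thus contains the alternating group. This remains true over the
field of the counts, which is a purely transcendental extension. Then
$\Pi$ is irreducible with a nonsolvable group, and none of its roots is
expressible by radicals.
\end{proof}

Call \emph{diamond} the order $T\leq Y_1,Y_2\leq C$ and \emph{bowtie} the
order $T_1,T_2\leq Y_1,Y_2$.

\begin{proposition}\label{reduction}
If the Hasse diagram has a cycle, then $\T_k$, $k\geq2$, is obtained from
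$S\cap\{1,\ldots,k+1\}^d$ by successive passages to faces.
\end{proposition}
\begin{proof}
Fixing a minimal variable at $1$, or a maximal variable at $k+1$, gives a
face and deletes this element from the order. For an edge $uv$ of the
diagram, the face $z_u=z_v$ contracts the edge. We first show, by
induction on $d$, that these operations lead to a diamond or a bowtie.

Suppose that some interval of the order is not a chain, and reduce by
deletions to a minimal such interval $[a,b]$. Each inner element has a
single lower neighbor and a single upper neighbor. The inner elements
thus form at least two unrelated chains. Contracting two chains to
points, and the others into $a$, leaves a diamond.

Suppose now that all the intervals are chains, and contract an edge
$u\prec v$. If the new diagram has a cycle, the induction applies. If
not, since a Hasse diagram has no triangle, some other edge $x\prec y$
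has been bypassed by an increasing path through the merged vertex. This
vertex is not an end of the path, for then $x\prec y$ would not be an
edge, or one of $[u,y]$ and $[x,v]$ would not be a chain. Hence the four
elements are distinct, $x\prec v$ and $u\prec y$. In the original order,
reduce by deletions to the elements above $x$ or $u$ and below $v$ or
$y$. They form the chains $[x,v]$ and $[u,y]$. Because $x\prec y$ and
$u\prec v$ are edges, these chains are disjoint and there is no other
relation between them. Contracting their inner elements into $x$ and $u$
leaves a bowtie.

For the bowtie, restrict $T_1$ and $Y_1$ to $\{1,\ldots,k\}$, and $T_2$
and $Y_2$ to $\{1,k\}$. The cells with $(T_2,Y_2)=(1,k)$ form the triangle
$1\leq T_1\leq Y_1\leq k$. For $(T_2,Y_2)=(1,1)$, we have $T_1=1$ and
$Y_1$ is free; these cells form the row $0$ of $\T_k$. For
$(T_2,Y_2)=(k,k)$, we have $Y_1=k$ and $T_1$ is free; these form the
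column $k+1$.

For the diamond, restrict $T$ to $\{1,\ldots,k\}$, $Y_2$ to $\{1,k,k+1\}$
and $C$ to $\{k,k+1\}$. Take the face on which $C=k+1$ implies
$Y_1=Y_2=k+1$. The values $k$, $1$ and $k+1$ of $Y_2$ then give the
triangle, the row $0$ and the column $k+1$ respectively. In both cases the
bijection preserves the additive functions.
\end{proof}

By (\ref{tree}) and propositions \ref{face}, \ref{galois} and
\ref{reduction}, there is no intermediate case.

\begin{theorem}\label{forest}
If the Hasse diagram is a forest, the maximum likelihood estimator has
the product-limit form on every grid. Otherwise it is not expressible by
radicals on the grid $\{1,\ldots,6\}^d$. The estimator for interval
sampling, $T\leq Y\leq T+\tau$ with $\tau>0$, is likewise not expressible
by radicals on a grid with six values for each variable.
\end{theorem}

Ties between variables play no part in this result. The table is
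unchanged if the values of each $Z_v$ are shifted by a small amount which
increases along the order. Interval sampling is a particular case of
double truncation with dependent limits. The closed form mentioned for
that model at the end of section 5 of \cite{P} can therefore only be an
implicit equation.

\section{Truncation of a response variable by a forest of variables}
\label{regression}
Let the diagram be a forest, and let $Y=Z_v$ be a response observed with
a covariate $X$. The pair $(X,Y)$ has an arbitrary distribution $F$ and
is independent of the other variables. Take $v$ as a root, and let $u$ run
over its neighbors. By (\ref{tree}), the selection probability
$\pi(y)=\Pr(Z\in S\mid Y=y)$ is proportional to $\prod_u\omega_u(y)$. The
estimator $\widehat F_n$ gives $(X_i,Y_i)$ the mass
\begin{equation}\label{weights}
\widehat w_i\propto\prod_u\widehat\omega_u(Y_i)^{-1},\qquad
\sum_i\widehat w_i=1,
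\end{equation}
provided that no factor $\widehat\omega_u(Y_i)$ vanishes.

\begin{condition}\label{ident}
The distribution functions $F_1,\ldots,F_d$ are continuous, and
$\pi(Y)>0$ almost surely under $F$.
\end{condition}

The second requirement is necessary for the identifiability of $F$. The
function $\pi$ may tend to zero at both ends of the support.

Consider a neighbor $u\prec v$; the other case follows by a change of
signs. Write $T=Z_u$ and $G=G_u$. The observed pair has the distribution
$\beta^{-1}1_{\{t\leq y\}}G(dt)H(dy)$, where $\beta$ is a constant and the
probability $H$ is proportional to
$F_v\prod_{w\neq u}\omega_w$, the product being over the other neighbors.
Let $(a,b)$ be the interior of the convex hull of the support of $F_v$,
fix $y_0\in(a,b)$, and put $\bar H=1-H$. On $(a,b)$, define
\begin{gather*}
R(t)=P(T\leq t\leq Y)=\beta^{-1}G(t)\bar H(t)>0,\qquad d\Lambda=dG/G,\\
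M_i(dt)=\delta_{T_i}(dt)-1_{\{T_i\leq t\leq Y_i\}}\Lambda(dt),\qquad
\zeta_y=\int_y^{y_0}\frac{dM_1}{R},\\
\xi(y)=\log\frac{\widehat G(y)}{\widehat G(y_0)}-\log\frac{G(y)}{G(y_0)},
\end{gather*}
with oriented integrals. Given all the $(X_i,Y_i)$, and with time running
downwards, $M=\sum_iM_i$ is a martingale with predictable variation
$N\,d\Lambda$. In particular $\zeta_y$ has the variance
$\gamma(y)=|\int_y^{y_0}R^{-1}d\Lambda|$.

For $y\leq y_0$ we have $\gamma(y)\leq\beta/\{G(y)\bar H(y_0)\}$, and
$P\{1/G(Y)\}=1/\beta$. For $t\geq y_0$ we have $P(Y>t)/R(t)\leq1/G(t)$.
By Fubini's theorem,
\begin{equation}\label{gamma}
P\gamma(Y)\leq\bar H(y_0)^{-1}+G(y_0)^{-1}<\infty .
\end{equation}
For a function $\psi(x,y)$ in $L^2(P)$, let
$L\psi=\int\psi(x,y)\zeta_y\,dP(x,y)$, a function of one observation. By
the inequalities of Minkowski and Cauchy-Schwarz,
$\|L\psi\|_2\leq\|\psi\|_2(P\gamma)^{1/2}$. The empirical distribution is
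denoted $P_n$.

\begin{proposition}\label{edge}
Under condition \ref{ident}:\\
(i) all the $\widehat G(Y_i)$ are positive with probability tending to
one, and $\max_i|\xi(Y_i)|=o_P(1)$;\\
(ii) $\sum_i\xi^2(Y_i)=O_P(1)$, and the sum restricted to
$(X_i,Y_i)\in E_n$ is $o_P(1)$ if $P(E_n)\to0$;\\
(iii) $n^{1/2}P_n(\psi\xi)=-n^{1/2}P_nL\psi+o_P(1)$ for every $\psi(x,y)$
in $L^2(P)$.
\end{proposition}
\begin{proof}
Let $I_n=[\min_iY_i,\max_iY_i]$ and $\delta\in(0,1)$. We first find
$\varepsilon\in(0,1)$ such that, for large $n$ and with probability at
least $1-5\delta$,
\begin{equation}\label{risk}
N(t)\geq\varepsilon nR(t)\quad\mbox{for all }t\in I_n .
\end{equation}
For a sample from a continuous distribution, the ratio of the empirical
to the true distribution function is bounded away from zero in
probability, uniformly to the right of the smallest observation
\cite[chapter 10]{ShW}. The same holds for the upper tails. Choose
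$t_0<t_1$ in $(a,b)$ with $\bar H(t_0)\geq1-\delta$ and
$G(t_1)\geq(1-\delta)G(b)$. With probability at least $1-\delta$, the
largest $Y_i$ belongs to the subsample $\{T_i\leq t_1\}$. For $t\geq t_1$,
$N(t)$ is at least the number of $Y_i\geq t$ in this subsample, whose mean
is at least $nG(t_1)R(t)$. With probability at least $1-\delta$, the
smallest $T_i$ belongs to the subsample $\{Y_i\geq t_0\}$. For
$t\leq t_0$, $N(t)$ is at least the number of $T_i\leq t$ in this
subsample, whose mean is at least $n\bar H(t_0)R(t)$. The ratio bound for
the two subsamples and the Glivenko-Cantelli theorem on $[t_0,t_1]$ give
(\ref{risk}).

Under (\ref{risk}), $N\geq1$ on $I_n$. Every $T_j>\min_iY_i$ then
satisfies $N(T_j)=N(T_j-)+1\geq2$, so the $\widehat G(Y_i)$ are positive.
Let $J(t)$ indicate that $t\in I_n$ and $N(t)\geq\varepsilon nR(t)$. This
process is predictable. Put
$$\mu(y)=\int_y^{y_0}\frac{J}{N}\,dM,\qquad
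D(y)=\Big|\int_y^{y_0}\frac{J}{N^2}\sum_id\delta_{T_i}\Big| .$$
Since $|\log(1-1/N)+1/N|\leq N^{-2}$ for $N\geq2$, we have
$|\xi+\mu|\leq D$ on $I_n$ when (\ref{risk}) holds and $y_0\in I_n$.
Denoting by $E_*$ the expectation given the $(X_i,Y_i)$,
\begin{equation}\label{moment}
E_*\mu^2(y)=E_*D(y)=E_*\Big|\int_y^{y_0}\frac JN\,d\Lambda\Big|
\leq\frac{\gamma(y)}{\varepsilon n}.
\end{equation}
Moreover $\int JN^{-1}d\Lambda\leq\int_{I_n}\min\{1,(\varepsilon nR)^{-1}\}
\,d\Lambda$. The part above $y_0$ tends to zero by dominated convergence.
The part below $y_0$ is at most a constant times
$\{nG(\min_iY_i)\}^{-1}$. It tends to zero in probability, because for
every $c$
$$\Pr\{nG(\min_iY_i)\leq c\}\leq c\beta^{-1}H\{y:G(y)\leq c/n\}\to0 .$$
By Doob's inequality, $\sup|\mu|$ and $\sup D$ are $o_P(1)$, which proves
(i). Next, $\xi^2\leq2\mu^2+2D$ as soon as $D\leq1$. Summing
(\ref{moment}) over the observations and using (\ref{gamma}) proves (ii).

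For (iii), let $\psi$ first be bounded and vanish for $y$ outside a
compact interval $I\subset(a,b)$ containing $y_0$. Put
$\Psi(t)=P\psi1_{\{Y<t\}}$ for $t\leq y_0$ and
$\Psi(t)=-P\psi1_{\{Y\geq t\}}$ for $t>y_0$, so that
$L\psi=\int\Psi R^{-1}dM_1$. Define $\Psi_n$ in the same way from $P_n$.
By (\ref{moment}), $P_n(|\psi|D)=O_P(n^{-1})$, and
$$n^{1/2}\{P_n(\psi\mu)-P_nL\psi\}
=n^{-1/2}\int_I\Big(\frac{n\Psi_nJ}{N}-\frac{\Psi}{R}\Big)dM .$$
The integrand is predictable and bounded, and it tends to zero almost
surely at each $t$. As $N\leq n$, the second moment of this integral
tends to zero. Such functions $\psi$ are dense, the operator $L$ is
bounded, and
$n^{1/2}|P_n(\psi\xi)|\leq(P_n\psi^2)^{1/2}\{\sum_i\xi^2(Y_i)\}^{1/2}$.
So (iii) extends to $L^2(P)$ by (ii).
\end{proof}

For each neighbor $u$, let $P_u$ be the observed distribution of $Z_u$,
and let $R_u(t)$ be the probability under $P$ that $t$ lies between $Z_u$
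and $Y$.

\begin{theorem}\label{clt}
Assume condition \ref{ident}. Let $\varphi\in L^1(F)$,
$\varphi_0=\varphi-F\varphi$ and
$\Phi(t)=\int\varphi_01_{\{y\leq t\}}\,dF$. Then
$\widehat F_n\varphi\to F\varphi$ in probability. If
\begin{equation}\label{finiteinfo}
\int\varphi_0^2\,\pi^{-1}\,dF<\infty,
\end{equation}
then $\widehat F_n\varphi$ is regular and efficient, and
$n^{1/2}(\widehat F_n\varphi-F\varphi)$ is asymptotically centered
Gaussian with the finite variance
$$\sigma^2=\alpha\int\frac{\varphi_0^2}{\pi}\,dF
+\sum_u\int_{(a,b)}\frac{\Phi^2}{R_u^2}\,dP_u .$$
If (\ref{finiteinfo}) fails, there is no regular estimator of $F\varphi$
at the rate $n^{1/2}$, even when the other distributions are known.
\end{theorem}

For $d=2$, the Gaussian limit is essentially that of Stute and Wang
\cite{SW}.

\begin{proof}
Let $\xi$ now be the sum of the processes $\xi_u$ of the neighbors, and
let $\psi=\alpha\varphi_0/\pi$, so that $P\psi=0$. By (\ref{weights}),
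$$\widehat F_n\varphi-F\varphi
=\frac{P_n(\psi e^{-\xi})}{P_n(\alpha\pi^{-1}e^{-\xi})}.$$
By (i) and the law of large numbers, the numerator tends to zero and the
denominator to one. Under (\ref{finiteinfo}), $\psi\in L^2(P)$ and
$\max_i|\psi(X_i,Y_i)|=o_P(n^{1/2})$. So (ii) gives
$P_n(|\psi|\xi^2)=o_P(n^{-1/2})$. Expanding the exponential and using
(iii),
$$\widehat F_n\varphi-F\varphi=P_n\widetilde\psi+o_P(n^{-1/2}),\qquad
\widetilde\psi=\psi+\sum_uL_u\psi .$$
Given $(X,Y)$, the $L_u\psi$ are independent and centered. Since
$P\psi=0$, we have $\Psi=\Phi$ for a lower neighbor and $\Psi=-\Phi$ for
an upper one. This gives $P\widetilde\psi^2=\sigma^2$.

Consider the paths $(1+sa_v)dF$ and $(1+sa_w)dF_w$, $w\neq v$, with
bounded centered functions $a_v(X,Y)$ and $a_w(Z_w)$. Their scores are
the sums $\sum_wa_w$ centered under $P$, and the derivative of $F\varphi$
is $\int\varphi_0a_v\,dF=P(\widetilde\psi a_v)$. It must be checked that
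$P(\widetilde\psi a_w)=0$ for $w\neq v$. This is clear if $w$ is in
another tree. Otherwise $w$ is in the branch of a neighbor $u$, say
$u\prec v$, and $a_w$ may be replaced by $c(T)=E(a_w\mid T)$. The function
$\bar c(y)=G(y)^{-1}\int_{-\infty}^yc\,dG$ satisfies
$d\bar c=(c-\bar c)\,d\Lambda$, so that
$P\{c(T)\zeta_y\}=\bar c(y_0)-\bar c(y)$. Hence
$$P(c\,L_u\psi)=-P(\psi\bar c)=-P(\psi c),$$
and the other neighbors contribute zero. Thus $\widetilde\psi$ is a
gradient. As $1_{\{T\leq t\leq Y\}}=1_{\{T\leq t\}}-1_{\{Y<t\}}$, each
$\zeta_y$ is a score, and $\widetilde\psi$ lies in the closed tangent
space. An asymptotically linear estimator with such an influence function
is regular and efficient \cite[Lemma 25.23]{V}.

If $P\psi^2=\infty$, perturb only $F$, in the direction of the centered
version of $\psi_c=\psi1_{\{|\psi|\leq c\}}$. The derivative of $F\varphi$
is $P\psi_c^2$, and the information is at most $P\psi_c^2$. By the
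convolution theorem \cite[Theorem 25.20]{V}, the limit of a regular
estimator would have a Gaussian factor of variance at least $P\psi_c^2$
for every $c$. This is impossible.
\end{proof}

Finally, let $X$ be real. The regression function $m(x)=E(Y\mid X=x)$ is
estimated by
$$\widehat m_n(x)=\frac{\sum_i\widehat w_iK_h(x-X_i)Y_i}
{\sum_i\widehat w_iK_h(x-X_i)},$$
where $K$ is a bounded density on $[-1,1]$ and $K_h=h^{-1}K(\cdot/h)$. Let
$\widetilde m_n(x)$ be the same ratio with the weights $1/\pi(Y_i)$, which
would require known truncation distributions.

\begin{proposition}
Assume condition \ref{ident}, $h\to0$ and $nh\to\infty$. Suppose that,
under $F$, the density $f_X$ of $X$ is continuous and positive at $x$,
and $E\{(1+Y^2)/\pi(Y)\mid X\}$ is bounded near $x$. Then
$$\widehat m_n(x)-m(x)=\{1+o_P(1)\}\{\widetilde m_n(x)-m(x)\}
+o_P\{(nh)^{-1/2}\}.$$
\end{proposition}
\begin{proof}
Let $\kappa_n=\alpha K_h(x-X)/\pi(Y)$ and $\psi_n=\kappa_n\{Y-m(x)\}$.
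Their second moments under $P$ are $O(h^{-1})$, and
$\widehat m_n(x)-m(x)=P_n(\psi_ne^{-\xi})/P_n(\kappa_ne^{-\xi})$. By (i),
the denominator is $\{1+o_P(1)\}P_n\kappa_n$, and it tends to $f_X(x)$. By
(i), the Cauchy-Schwarz inequality and (ii) with $E_n=\{|X-x|\leq h\}$,
$$P_n\{\psi_n(e^{-\xi}-1)\}=O_P(h^{-1/2})\,o_P(n^{-1/2}).\qedhere$$
\end{proof}

\end{document}
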